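# Nonparametric In-Context Learning on Unknown Manifolds: The Depth Required for Minimax Optimality of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can attain minimax rates in nonparametric *in-context learning* (ICL), but existing theory does not say whether their depth affects the rate. We settle this for balanced mixtures of $K$ unknown, nearly touching manifolds that change from prompt to prompt. Suppose each manifold has dimension $d$, smoothness $\beta$ and about $N$ examples. Let the separation be $N^{-\gamma}$ with $\gamma<\beta/d$, and let the task function be $\alpha$-smooth. Constant-depth transformers of polynomial size attain the minimax rate $N^{-2\alpha/(2\alpha+d)}$ if $K\le4$, if the manifolds are hypersurfaces, or if $\gamma\le\beta/(2\alpha+d)$. In the remaining cases their best exponent is exactly $1-\gamma d/\beta$, unless $\mathsf{TC}^0=\mathsf{NC}^1$. This exponent can be arbitrarily close to zero, while logarithmic depth remains optimal. A complexity hypothesis cannot be avoided: for bounded $K\ge5$, a given depth attains the minimax rate if and only if threshold circuits of that depth compute $\mathsf{NC}^1$. For polynomially growing $K$, the same equivalence holds with logarithmic space.

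## 1 Introduction

A transformer that predicts from the labelled examples in its prompt is a statistical estimator, and its risk can be compared with the minimax risk. Several works construct transformers that pass this comparison in nonparametric regression [3, 12, 21, 27]. Some use logarithmically many layers and others a fixed number. These constructions leave open whether a shallow network, given any polynomial width and unlimited pretraining, can be forced to converge more slowly than a deep one.

Seo and Kim [27] introduced a model in which this question arises naturally. Their covariates lie near a mixture of manifolds that multiply and approach one another as the prompt grows, and they ask whether transformers remain optimal when this geometry is unknown. Their optimal network stores a covering of every manifold in its weights, and they assume a separation at least of the order of the regression bandwidth. Either condition spares the network from working out which examples share the query's manifold. We remove both and ask:

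> *How deep must a transformer be to attain the minimax rate when it has to read the geometry from the prompt?*

Consider Lipschitz regression on closed curves of bounded curvature in $\mathbb R^3$, at mutual distance at least of order $n^{-3/2}$. The minimax rate is $n^{-2/3}$. With four curves, a constant-depth transformer attains it. With five curves, the best exponent at constant depth drops from $2/3$ to $1/4$, unless $\mathsf{TC}^0=\mathsf{NC}^1$. The reason is that the curves can be braided, and the symmetric group $S_4$ is solvable whereas $S_5$ is not.

### 1.1 Contribution

- **Depth lower bound.** For $K\ge5$ and codimension at least two, a transformer that beats the exponent $1-\gamma d/\beta$ can be used to multiply permutations. This holds on average over an explicit task distribution whose regression functions are constant on each manifold (Theorem 1).

- **Matching upper bounds.** Constant depth attains the smaller of this exponent and the minimax exponent. It attains the minimax rate itself for $K\le4$ and for any admissible number of hypersurfaces. The weights do not depend on the manifolds (Theorems 2 and 3).

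- **Depth dichotomy.** For bounded or polynomially growing $K$, we determine the optimal exponent at every regular depth budget up to $\log n$. In the hard regime, minimax optimality is equivalent to an inclusion of complexity classes (Theorem 4).

- **Generalization.** Near empirical risk minimizers (ERM) inherit the upper bounds when the geometry is redrawn for every task. No pretraining budget overcomes the lower bound (Corollary 1).

**Relation to prior results.** Depth separations for transformers are known on discrete problems such as automaton simulation and graph connectivity [22, 23, 26]. Moitra, Mossel and Sandon [24] use nonsolvable groups to make inference on a broadcast tree $\mathsf{NC}^1$-hard on average. In those problems the algebraic or graph structure is part of the specification. Here the model is a smoothness class, and the conclusion is an exact convergence exponent. To our knowledge, no earlier result shows a nonparametric exponent that depends on depth when arbitrary polynomial width is allowed. Appendix A discusses further work.

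## 2 Problem setup

**Conventions.** We write $[m]=\{1,\dots,m\}$, and $B_r$ for the closed ball of radius $r$ about $0$ in $\mathbb R^d$. The Hölder class $\mathcal H^a$ uses derivatives up to order $\lceil a\rceil-1$. Fix integers $1\le d<D$ and numbers
$$\alpha>0,\qquad \beta\ge\lceil\alpha\rceil+1,\qquad 0<\gamma<\beta/d,\qquad 0<\eta<\gamma(D-d).$$
Let $K=K_n$ be positive integers, put $N=n/K$, and assume $K\le N^\eta$. Define
$$\delta=N^{-\gamma},\qquad h=N^{-1/(2\alpha+d)},\qquad \sigma=h^{\alpha\vee1}\wedge\frac{\delta}{\log^3n}.$$

**Mixture of manifolds.** We use the manifold class of [27], with equal masses and common dimension and smoothness.

**Assumption 1 (Unknown geometry).** The sets $\mathcal M_1,\dots,\mathcal M_K\subset[-B_X,B_X]^D$ are compact connected $d$-manifolds without boundary. Each has reach at least $\tau$, and any two are at distance at least $\delta$. Each $x\in\mathcal M_k$ has a chart
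$$\Psi_x(u)=x+u+G_x(u),\qquad u\in T_x\mathcal M_k,\quad \|u\|<1/(4L_{\mathcal M}).$$
Here $G_x$ takes normal values, $G_x(0)=0$ and $DG_x(0)=0$. Its derivatives of orders $2,\dots,\lceil\beta\rceil-1$ and its top $\mathcal H^\beta$ seminorm are at most $L_{\mathcal M}$.

**Assumption 2 (Design and responses).** The label $Z$ is uniform on $[K]$. Given $Z=k$, the latent point $X^\star$ has a density on $\mathcal M_k$ with values in $[c_\mu,1/c_\mu]$. We observe $X=X^\star+\xi$ and $Y$, where
$$\|\xi\|\le\sigma,\qquad |Y|\le1,\qquad \mathbb E[Y\mid X^\star,\xi,Z]=f(X^\star).$$
Every pullback $f\circ\Psi_x$ has $\mathcal H^\alpha$ norm at most $1$.

We take $B_X\ge2$, $\tau\le1/2$, and $L_{\mathcal M}$ and $1/c_\mu$ larger than constants depending on $D$ and $\beta$. Small perturbations of the unit sphere are then admissible. Put $\mathcal M=\bigcup_k\mathcal M_k$.

**Tasks and observations.** A task $P$ specifies the manifolds, the function $f$ and the sampling law. Let $\mathcal P_n$ be the set of admissible tasks. From $n+1$ independent draws we form the prompt $\mathfrak s=((X_i,Y_i)_{i\le n};X_{n+1})$. For a predictor $g$ and a distribution $\varrho$ on $\mathcal P_n$, set
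$$\mathcal E_P(g)=\mathbb E_P\{g(\mathfrak s)-f(X^\star_{n+1})\}^2,\qquad \mathcal E_n(g)=\sup_{P\in\mathcal P_n}\mathcal E_P(g),\qquad \mathcal E_\varrho(g)=\mathbb E_{P\sim\varrho}\mathcal E_P(g).$$

**Transformers and depth.** We use the blocks of [27]. Each block applies
$$H\mapsto H+\sum_{j}\operatorname{softmax}_{\rm row}\!\Big(\frac{HQ_j(HK_j)^\top}{\sqrt{d_E}}\Big)HV_j,$$
followed by a row-wise, one-hidden-layer ReLU network with a residual connection. The input has one row per example and one for the query. Each row holds its data, a row-type marker and zero padding. The prediction is a fixed coordinate of the final query row, clipped to $[-1,1]$. *Polynomial size* means that all widths, head counts and parameter magnitudes are $n^{O(1)}$.

A *depth budget* is a nondecreasing function $\Lambda\ge1$ with $\Lambda(n)=O(\log n)$ and $\Lambda(n^2)=O(\Lambda(n))$. The class $\mathsf{TC}[\Lambda]$ consists of the languages decided by polynomial-size threshold circuits of depth $O(\Lambda)$, so $\mathsf{TC}^0=\mathsf{TC}[1]$. The class $\mathsf{NC}^1$ is defined by bounded fan-in circuits of logarithmic depth, and $\mathsf L$ is deterministic logarithmic space. All circuit families are nonuniform.

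**Reading the scales.** Two rates will appear:
$$\mathfrak R_n=\frac1{Nh^d}=N^{-2\alpha/(2\alpha+d)},\qquad \mathfrak D_n=\frac1{N\delta^{d/\beta}}=N^{-(1-\gamma d/\beta)}.$$
The first is the benchmark of [27] for balanced mixtures. To interpret the second, note that a manifold stays within $O(\delta)$ of its Taylor polynomial over a distance $\delta^{1/\beta}$. The variance of an average over such a piece has order $\mathfrak D_n$. Pooling further requires following the manifold from one piece to the next. This matters exactly when $\delta^{1/\beta}\ll h$, that is, when $\gamma>\beta/(2\alpha+d)$.

The condition $\gamma<\beta/d$ gives each piece polynomially many examples. For comparison, [27] requires $\gamma\le1/(2\alpha+d)$. The bound on $\eta$ only excludes the boundary of the packing constraint $K\delta^{D-d}=O(1)$.

**Uniformity of constants.** Constants depend only on the fixed parameters, and statements hold for sufficiently large $n$. Predictors may depend on $n$, $K$ and the fixed parameters, but not on the task.

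## 3 Lower bounds and sheetwise estimation

### 3.1 Minimax and depth lower bounds

The benchmark follows from the usual Assouad argument, as in [27, Theorem 1].

**Proposition 1 (Minimax lower bound).** *Every measurable predictor $g$ satisfies $\mathcal E_n(g)\gtrsim\mathfrak R_n$.*

Shallow transformers face a second obstruction.

**Theorem 1 (Depth lower bound).** *Let $D\ge d+2$ and $K\ge5$, and fix $\kappa>0$. There are task distributions $\varrho_n$, with $\xi=0$ and with $f$ constant on each manifold, that have the following property. Suppose that polynomial-size transformers $g_n$ of depth $O(\Lambda(n))$ satisfy*
$$\mathcal E_{\varrho_n}(g_n)\le N^{-\kappa}\mathfrak D_n\qquad\text{for all large }n.$$
*Then $\mathsf{NC}^1\subseteq\mathsf{TC}[\Lambda]$. If $K\ge N^{\eta_0}$ for some $\eta_0>0$, the distributions can be chosen so that the conclusion is $\mathsf L\subseteq\mathsf{TC}[\Lambda]$.*

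The construction starts from parallel spheres and covers a fixed fraction of them with small caps. Inside a cap, the spheres exchange positions through many concentric shells, and the identity of a point in the center depends on the product of these permutations. The responses within one cap are too weak to reveal that identity, although the whole prompt determines the value of $f$ on every sphere. An accurate predictor must therefore compute the product. Appendix C gives the proof.

### 3.2 Sheetwise polynomial estimator

Our estimator locates $\mathcal M$, decides which nearby examples share the query's manifold, and regresses on those examples.

**Finite grid.** Put
$$\lambda=\log n,\qquad \varepsilon=\delta/\lambda,\qquad \varepsilon_1=\delta/\lambda^2,\qquad \ell=(\delta/\lambda^3)^{1/\beta}.$$
Let $\zeta$ be the largest power of two below $\sigma/n$, and let $\mathbb G=\zeta\mathbb Z^D\cap[-C_0,C_0]^D$ for a large constant $C_0$. A *patch* is a polynomial map $\Phi:\mathbb R^d\to\mathbb R^D$ of degree at most $\lceil\beta\rceil-1$ with coefficients in $\mathbb G$. There are polynomially many patches.

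**Sheets and linkers.** A point is *on sheet $k$* if it is within $\varepsilon$ of $\mathcal M_k$. A set $V\subset\mathbb G$ is *faithful* if its Hausdorff distance from $\mathcal M$ is at most $\varepsilon$.

A *linker* takes $V\subset\mathbb G$ and $x,y\in\mathbb G$ and returns a bit. It has *range $b$* if this bit tells whether $x$ and $y$ are on the same sheet, whenever $V$ is faithful, both points are on sheets, and $\|x-y\|\le b$.

**Algorithm 1** (Sheetwise polynomial estimation with bandwidth $b$).

1. Round every entry $t$ of the prompt to $\zeta\lfloor t/\zeta+\upsilon\rfloor$, for a fixed shift $\upsilon\in[0,1)$. Let $x$ be the rounded query.
2. Accept a patch $\Phi$ if at least $\frac12c_\mu\operatorname{vol}(B_\ell)N$ sample covariates are within $\varepsilon_1$ of $\Phi(B_\ell)$. Set $V=\{\Phi(0):\Phi\text{ accepted}\}$.
3. Partition $\mathbb R^D$ into a fixed grid of cubes of diameter $b$. Let $I$ index the examples in the cube of $x$ that a linker of range $b$ links to $x$.
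4. Fit a polynomial of degree $p=\lceil\alpha\rceil-1$ on $\mathbb R^D$ by least squares to $\{(X_i,Y_i)\}_{i\in I}$ together with $(x,0)$. Return the fitted value at $x$, clipped to $[-1,1]$.

The fitted value is unique even when the coefficients are not. Adding the pair $(x,0)$ is a device from online regression [15, 30], and it removes the need for a conditioning bound.

**Theorem 2 (Estimator upper bound).** *If $\sigma\le b\le h$, Algorithm 1 satisfies, uniformly in the shift,*
$$\mathcal E_n(\widehat f)\lesssim h^{2\alpha}+\frac1{Nb^d}.$$

The proof is in Appendix D. Its main step shows that a patch cannot collect enough points by cutting across many manifolds.

## 4 Transformer realization

Every part of Algorithm 1 except the linker runs in constant depth. The depth of the linker therefore determines the usable bandwidth.

**Why four manifolds, and why hypersurfaces?** To link $x$ to $y$, sweep a transversal slice from one to the other. Consecutive slices determine a partial map between their intersections with $\mathcal M$, and these maps must be composed. On at most four points they generate a monoid whose subgroups are all solvable, and products in such a monoid are computable in constant depth [7]. Disjoint hypersurfaces are locally ordered, so their maps are shifts and composition reduces to addition.

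**Theorem 3 (Transformer upper bounds).** *There are polynomial-size transformers with one head and the following guarantees.*

*(a) For every integer $1\le t\le\lceil\log_2n\rceil$, depth $O(t)$ gives $\mathcal E_n\lesssim\mathfrak R_n+2^{-td}\mathfrak D_n$.*

*(b) If $K\le4$ or $D=d+1$, constant depth gives $\mathcal E_n\lesssim\mathfrak R_n$.*

*(c) Depth $O(\Lambda(n))$ gives $\mathcal E_n\lesssim\mathfrak R_n$ if $\mathsf L\subseteq\mathsf{TC}[\Lambda]$, or if $K$ is bounded and $\mathsf{NC}^1\subseteq\mathsf{TC}[\Lambda]$.*

The proof is in Appendix E. To combine the upper and lower bounds, let $\mathsf e(\Lambda)$ be the supremum of all $s$ such that polynomial-size transformers of depth $O(\Lambda(n))$ achieve $\mathcal E_n=O(N^{-s})$.

**Theorem 4 (Depth dichotomy).** *If $K\le4$, or $D=d+1$, or $\gamma\le\beta/(2\alpha+d)$, then constant depth attains the minimax rate $\mathfrak R_n$.*

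*Suppose instead that $K\ge5$, $D\ge d+2$ and $\gamma>\beta/(2\alpha+d)$. Put $\mathsf C=\mathsf{NC}^1$ if $K$ is bounded, and $\mathsf C=\mathsf L$ if $K\ge N^{\eta_0}$ for some $\eta_0>0$. Then, for every depth budget $\Lambda$:*

*(i) if $\mathsf C\subseteq\mathsf{TC}[\Lambda]$, depth $O(\Lambda(n))$ attains $\mathfrak R_n$;*

*(ii) if $\mathsf C\not\subseteq\mathsf{TC}[\Lambda]$,*
$$\mathsf e(\Lambda)=1-\frac{\gamma d}{\beta}<\frac{2\alpha}{2\alpha+d}.$$

*For an arbitrary admissible sequence $K_n\ge5$, statement (i) holds with $\mathsf C=\mathsf L$ and statement (ii) with $\mathsf C=\mathsf{NC}^1$.*

Since $\mathsf{NC}^1\subseteq\mathsf{TC}[\log n/\log\log n]$ [10], we obtain the following table. Its middle column is unconditional.

| Geometry | Depth sufficient for $\mathfrak R_n$ | Best exponent at constant depth |
|---|---|---|
| $K\le4$, or $D=d+1$, or $\gamma\le\frac{\beta}{2\alpha+d}$ | $O(1)$ | $\frac{2\alpha}{2\alpha+d}$ |
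| Otherwise, $K$ bounded | $O(\log n/\log\log n)$ | $1-\frac{\gamma d}\beta$, unless $\mathsf{NC}^1\subseteq\mathsf{TC}^0$ |
| Otherwise, $K\ge N^{\eta_0}$ | $O(\log n)$ | $1-\frac{\gamma d}\beta$, unless $\mathsf L\subseteq\mathsf{TC}^0$ |

**Structural information.** If the manifolds are fixed across tasks, as in [27], the linker can be replaced by a stored table. Constant depth then attains $\mathfrak R_n$ in every row. The need for depth comes entirely from learning the geometry in context.

## 5 In-context generalization

Draw $\Gamma$ independent tasks from a distribution $\varrho$ on $\mathcal P_n$, so that each task has its own manifolds. For each, observe one prompt and its query response. Let $\mathcal G_n$ be the class of all transformers with prescribed depth, a fixed number of heads, and polynomial widths and parameter bound. A near ERM $\widehat g$ is a measurable selection from $\mathcal G_n$ that minimizes the empirical squared loss up to $\varepsilon_{\rm opt}$.

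**Corollary 1 (Pretraining).** *If $\mathcal G_n$ has depth $O(\log n)$, then for every $\varrho$,*
$$\mathbb E\,\mathcal E_\varrho(\widehat g)\le2\inf_{g\in\mathcal G_n}\mathcal E_n(g)+\frac{n^{O(1)}\log(e\Gamma)}{\Gamma}+2\varepsilon_{\rm opt}.$$
*Thus polynomially many tasks and small optimization error give the bounds of Theorem 3.*

*Conversely, let $K\ge5$ and $D\ge d+2$. If $\mathcal G_n$ has depth $O(\Lambda(n))$ and $\mathsf{NC}^1\not\subseteq\mathsf{TC}[\Lambda]$, then for infinitely many $n$ every $g\in\mathcal G_n$ has $\mathcal E_{\varrho_n}(g)>N^{-\kappa}\mathfrak D_n$, with $\varrho_n$ from Theorem 1.*

The converse applies to every training procedure and every $\Gamma$. Appendix F contains the proof.

## 6 Discussion

Mixtures with the same minimax rate can require different network depths. In this model, the requirement is decided by the permutations that the manifolds can undergo within one regression window. The lower bound is conditional, and Theorem 4 shows that an unconditional version would separate $\mathsf{TC}^0$ from $\mathsf{NC}^1$ or $\mathsf L$. It applies to any predictor that threshold circuits of the given depth can evaluate, including shallow ReLU networks of polynomial size.

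The lower bound also carries over to every larger model. Our upper bounds assume balanced masses, a common dimension and smoothness, and fixed reach. They do not cover the fully heterogeneous mixtures of [27]. As in that work, the size exponents are large and gradient-based training is not analyzed.

# Appendix

## A Extended related work

**Nearby manifolds.** Arias-Castro, Chen and Lerman [4] cluster a fixed number of $C^2$ surfaces at separation about $(\log n/n)^{2/d}$. Our patch test follows the ideas of counting points in thin strips [5] and of local polynomial manifold fitting [1]. Singh, Nowak and Zhu [28] show how the gap between clusters governs the value of unlabelled data in regression. None of these works restricts computational depth.

**Computational limits.** Buchanan, Gilboa and Wright [9] give sufficient depths for a trained network to separate two curves. Kiani, Wang and Weber [19] prove hardness of learning networks on manifolds in high ambient dimension. Gamarnik, Mossel and Zadik [16] obtain statistical lower bounds for bounded-depth circuits without majority gates. Our setting has fixed dimension, admits a polynomial-time optimal estimator, and allows threshold gates.

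## B Mathematical preliminaries

### B.1 Local geometry

By [27, Lemma D.1] and its proof, there is $r_0>0$ such that, for $x\in\mathcal M_k$ and $r\le r_0$,
$$\mathcal M_k\cap B(x,r)\subset\Psi_x(B_r),\qquad \operatorname{vol}(\mathcal M_k\cap B(x,r))\asymp r^d.\tag{1}$$
We identify tangent spaces with $\mathbb R^d$ through orthonormal bases. Assumption 1 gives $\|DG_x(u)\|\le L_{\mathcal M}\|u\|\le1/4$. Rounding the Taylor coefficients of $\Psi_x$ produces a patch $\Phi_x$ with
$$\|\Phi_x(u)-\Psi_x(u)\|\le C(\|u\|^\beta+\zeta).\tag{2}$$

Let $\Pi_x$ be the tangent projector, and define
$$R_x(y)=(I-\Pi_x)(y-x)-G_x(\Pi_x(y-x)).$$
Then $y-R_x(y)\in\mathcal M_k$. Also, $R_x$ is $2$-Lipschitz and vanishes on $\mathcal M_k\cap B(x,r_0)$. Hence
$$\operatorname{dist}(y,\mathcal M_k)\le\|R_x(y)\|\le2\operatorname{dist}(y,\mathcal M_k)\qquad\text{for }\|y-x\|<r_0/2.\tag{3}$$

We also use Remez's inequality [8]. For a real polynomial $P$ of degree at most $m$, an interval $J$ and a measurable set $A\subset J$ of positive length,
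$$\sup_J|P|\le(4|J|/|A|)^m\sup_A|P|.\tag{4}$$

### B.2 Circuits

Threshold gates have polynomially bounded integer weights. We use three groups of standard facts.

**(C1)** Polynomial-size, constant-depth threshold circuits compute any function of $O(\log n)$ bits, by table lookup. They evaluate quantifiers and counts over polynomial ranges. They also perform comparison, iterated addition, iterated multiplication and division of numbers with polynomially many bits [10, 17].

**(C2)** Iterated products in a fixed finite monoid are computable in $\mathsf{NC}^1$. If every subgroup of the monoid is solvable, they are computable in $\mathsf{TC}^0$ [7]. Undirected graph connectivity is in $\mathsf L$ [25].

**(C3)** Let $\mathrm{Fix}(q,T)$ be the problem of deciding, from $\omega_1,\dots,\omega_T\in S_q$, whether $\omega_T\cdots\omega_1$ fixes $1$. Under polynomial-size, constant-depth reductions, $\mathrm{Fix}(5,T)$ is hard for $\mathsf{NC}^1$ [6], and $\mathrm{Fix}(T,T)$ is hard for $\mathsf L$ [13, 18].

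## C Lower bounds

### C.1 Submodel and auxiliary lemmas

For $s\in\mathbb S^d$ and $v\in\mathbb R^{D-d}$, put
$$\iota(s,v)=((1+v_1)s,v_2,\dots,v_{D-d})\in\mathbb R^D.$$
In this appendix $\xi=0$ and $Y\in\{-1,1\}$. The covariate is $X=\iota(s,\phi_Z(s))$, where the *base point* $s$ is uniform on $\mathbb S^d$ and independent of $Z$.

**Lemma C.1.** *Suppose $\phi_1,\dots,\phi_K:\mathbb R^{d+1}\to\mathbb R^{D-d}$ have $\mathcal H^\beta$ norms tending uniformly to zero, and $\|\phi_k(s)-\phi_l(s)\|\ge4\delta$ for all $s$ and $k\ne l$. Then the resulting manifolds and design are admissible.*

*Proof.* The map $s\mapsto\iota(s,\phi_k(s))$ differs from the standard embedding by $o(1)$ in $\mathcal H^\beta$. A fixed cutoff extends it to a diffeomorphism of $\mathbb R^D$ that differs from the identity by $o(1)$ in the same norm. Since $\beta\ge2$, the image of the sphere has reach at least $1-o(1)$ [14, Theorem 4.19]. The inverse function theorem gives tangent-normal charts with uniform bounds. The density is $(1+o(1))/\operatorname{vol}(\mathbb S^d)$.

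For separation, use the identity
$$\|\iota(s,v)-\iota(s',v')\|^2=\|v-v'\|^2+(1+v_1)(1+v_1')\|s-s'\|^2.$$
If $\|s-s'\|\ge2\delta$, the second term is at least $\delta^2$. Otherwise $\|\phi_k(s)-\phi_l(s')\|\ge2\delta$, because $\phi_l$ is $1$-Lipschitz. ∎

The next lemma is the simulation of [11, 23], stated for our class.

**Lemma C.2.** *Let $g$ be a polynomial-size transformer of depth $L=O(\log n)$. A polynomial-size threshold circuit of depth $O(L)$ computes $g(\mathfrak s)$ to within $2^{-n/2}$ from $n$-digit approximations of any admissible prompt.*

*Proof.* Attention weights sum to one, so every hidden state is bounded by $n^{O(L)}$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On this range, each block is therefore $n^{O(L)}$-Lipschitz in its input and parameters. Rounding all parameters and intermediate results to $n$ binary places causes a total error of $2^{-n}n^{O(L^2)}\le2^{-n/2}$.

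To evaluate softmax, first subtract the row maximum, which makes the denominator at least one. Approximate the exponential by zero below $-n$, and by a Taylor polynomial of degree $O(n)$ on $[-n,0]$. By (C1), each block then takes constant depth. ∎

### C.2 Proof of Proposition 1

Choose constant maps $\phi_k$ at mutual distance at least $4\delta$. They fit in a cube about the origin of side $O(K^{1/(D-d)}\delta)=o(1)$. Choose $\asymp h^{-d}$ points $s_j\in\mathbb S^d$ at mutual distance at least $3h$. Fix a smooth bump $\psi$ that is supported in the unit ball and equals $1$ near zero. On $\mathcal M_k$, set
$$f=ch^\alpha\sum_j\theta_{k,j}\,\psi((s-s_j)/h),\qquad \theta_{k,j}\in\{-1,1\}.$$
These functions are admissible for small $c$. Flipping one sign changes $f$ by $\asymp c^2h^{2\alpha+d}/K$ in squared $L^2$ norm. It changes the law of the sample by $O(c^2Nh^{2\alpha+d})=O(c^2)$ in Kullback–Leibler divergence. Assouad's lemma [29, Theorem 2.12], applied to the $\asymp Kh^{-d}$ signs, gives risk $\gtrsim h^{2\alpha}=\mathfrak R_n$. ∎

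### C.3 Proof of Theorem 1

Let $T=\lfloor N^\nu\rfloor$. Take $q=5$ for the first assertion and $q=T$ for the second. Put
$$w=(q\delta\log n)^{1/\beta},\qquad a^2=N^{-\kappa/2}\mathfrak D_n.$$
Fix $\nu>0$ so small that $q\le K$ and
$$K^{1/(D-d)}q\delta\to0,\qquad Tw\to0,\qquad a^2qN(Tw)^d\to0.\tag{5}$$
The last quantity equals $N^{-\kappa/2}qT^d(q\log n)^{d/\beta}$, so such a choice exists.

**Step 1: routes.** Fix smooth functions $\chi_1,\chi_2:[0,1]\to[0,1]$. Let $\chi_1$ vanish near $0$ and $1$ and equal $1$ on $[1/3,2/3]$. Let $\chi_2$ equal $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. For *slots* $b,b'\in[q]$, define
$$\mathsf r_{b,b'}(\vartheta)=\big(b+(b'-b)\chi_2(\vartheta),\ b\chi_1(\vartheta),\ 0,\dots,0\big)\in\mathbb R^{D-d}.$$
This uses $D-d\ge2$. Two routes with different initial slots and different final slots are at distance at least $1$ for every $\vartheta$. Their first coordinates differ by at least $1$ on the outer thirds of $[0,1]$, and their second coordinates do so on the middle third.

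**Step 2: the task distribution.** Group the labels into $\lfloor K/q\rfloor$ *bundles* of $q$ *strands*. The bundles contain at least half of the labels. Give each bundle and each leftover label an offset $o\in\mathbb R^{D-d}$, with distinct offsets at least $12q\delta$ apart. By (5), the offsets can all have norm tending to zero. A leftover label has the constant map $\phi_k=o$.

Let $\{s_j\}$ be a maximal $5Tw$-separated subset of $\mathbb S^d$. The *caps* $\{\|s-s_j\|\le2Tw\}$ are disjoint. Their *cores* $\{\|s-s_j\|\le Tw\}$ cover a fixed fraction of the sphere. A *cell* is a pair consisting of a bundle and a cap.

For each cell, draw independent uniform permutations $u_1,\dots,u_T\in S_q$. For strand $i$ of the bundle, define
$$\phi(s)=o+4\delta\times\begin{cases}
i\,e_1&\text{outside the caps},\\
\mathsf r_{b,u_t(b)}(\vartheta),\quad b=u_{t-1}\cdots u_1(i),&\text{in shell }t,\\
u_T\cdots u_1(i)\,e_1&\text{in the core}.
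\end{cases}$$
Here shell $t\in[T]$ consists of the points with $\|s-s_j\|=(2T-t+1-\vartheta)w$ for $\vartheta\in[0,1]$.

This formula defines a smooth map on $\mathbb R^{d+1}$, because routes are constant near their endpoints. Its derivatives of order $1\le m\le\lceil\beta\rceil$ are $O(q\delta w^{-m})$. By interpolation, its top $\mathcal H^\beta$ seminorm is $O(q\delta w^{-\beta})=O(1/\log n)$, and its full norm tends to zero. Step 1 and the choice of offsets give pointwise separation $4\delta$. Thus Lemma C.1 applies.

Finally, put $f=a\theta_k$ on $\mathcal M_k$, with independent uniform signs $\theta_k$. This defines $\varrho_n$.

**Step 3: erasing the responses in one cell.** The hypothesis of the theorem gives $\mathcal E_{\varrho_n}(g_n)=o(a^2)$. Condition on the event that the query belongs to a bundle and has its base point in a core. This event has probability bounded below, so Markov's inequality gives
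$$\mathbb P\{|g_n(\mathfrak s)-a\theta_{Z_{n+1}}|>a/2\}=o(1).\tag{6}$$

Now replace the responses of all examples in the query's cell by independent uniform signs. Call the resulting joint law the *erased law*. Conditionally on the task and all covariates, each replacement contributes at most $a^2$ to the Kullback–Leibler divergence. The expected number of replacements is $O(qN(Tw)^d)$. By (5) and Pinsker's inequality, the total variation distance is $o(1)$. Hence (6) also holds under the erased law.

**Step 4: planting a word.** Let $\omega_1,\dots,\omega_T\in S_q$ be arbitrary, and put $\omega=\omega_T\cdots\omega_1$. We use the randomization of [20]. Draw independent uniform $\pi_0,\dots,\pi_T\in S_q$ and set
$$u_t=\pi_t\,\omega_t\,\pi_{t-1}^{-1}.$$
The map $(\pi_0,\dots,\pi_T)\mapsto(u_1,\dots,u_T,\pi_T)$ is a bijection. Its image is therefore uniform on $S_q^{T+1}$. Generate a prompt as follows.

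- Draw all signs, the query's bundle, and its base point in a core. Use the $u_t$ above for the query's cell, and put the query in slot $\pi_T(1)$.
- Draw the permutations of all other cells independently.
- For each example, draw its bundle or leftover label and its base point. If it falls outside the query's cell, complete it as under $\varrho_n$.
- If it falls inside the query's cell, draw a uniform slot $b$ and a uniform response. In shell $t$, place it on the route $\mathsf r_{b,u_t(b)}$. In the core, place it in slot $b$.

Given the permutations, strands and slots are in bijection in every shell and in the core. The prompt and the query's sign therefore have exactly the erased law, for every input word. Since $u_T\cdots u_1=\pi_T\omega\pi_0^{-1}$, the query lies on strand $\pi_0\omega^{-1}(1)$.

Once the random choices are fixed, each example depends on the word through at most one value, namely $\omega_t(\pi_{t-1}^{-1}(b))\in[q]$. By (C1), $n$ digits of every prompt entry can be computed in constant depth. Step 3 is what makes this possible, since the original responses in the cell would require partial products of the word.

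**Step 5: deciding the word problem.** Evaluate $g_n$ on this prompt by Lemma C.2. Accept if the sign of the result equals the sign attached to strand $\pi_0(1)$ of the query's bundle.

By (6), the computed sign is that of strand $\pi_0\omega^{-1}(1)$ with probability $1-o(1)$, uniformly over words. If $\omega(1)=1$, the test accepts with probability $1-o(1)$. Otherwise the two strands are distinct and carry independent signs, so it accepts with probability at most $1/2+o(1)$.

Run $O(Tq\log q)$ independent copies in parallel, and accept if at least three quarters accept. Hoeffding's inequality makes the error probability smaller than $(q!)^{-T}$. Some fixed outcome of the random choices is then correct for all words, as in [2]. Thus $\mathrm{Fix}(q,T)$ has threshold circuits of size $n^{O(1)}$ and depth $O(\Lambda(n))$ for all large $n$.

We have $T\ge n^c$ for some $c>0$. Any instance can therefore be padded, with identity permutations and fixed points, to an instance for which $n$ is polynomial in the original length. Since $\Lambda(n^2)=O(\Lambda(n))$, both assertions follow from (C3). ∎

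## D Sheetwise polynomial estimator

In this appendix $X_i$ denotes the rounded covariate. It satisfies $\|X_i-X_i^\star\|\le2\sigma$, so it is on sheet $Z_i$. Note that $\varepsilon=o(\ell)$, and that $N\ell^d\ge n^c$ for some $c>0$.

### D.1 Locating the union

**Lemma D.1.** *The set $V$ in Algorithm 1 is faithful with probability $1-o(1/n)$, uniformly over tasks and shifts.*

*Proof.* Fix $x\in\mathcal M$. By (2), an example whose latent point lies in $\Psi_x(B_\ell)$ is within $C(\ell^\beta+\zeta)+2\sigma\le\varepsilon_1$ of $\Phi_x(B_\ell)$. The expected count of $\Phi_x$ is thus at least $c_\mu\operatorname{vol}(B_\ell)N$, which is twice the threshold. Moreover, $\|\Phi_x(0)-x\|\le\varepsilon$.

We claim that every patch with $\operatorname{dist}(\Phi(0),\mathcal M)>\varepsilon$ has expected count $o(N\ell^d)$, uniformly. The lemma then follows from Chernoff's bounds and a union bound over patches.

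Fix such a patch, and divide $\mathbb R^d$ into cubes of side $\varepsilon_1$. The latent point of a counted example is within $2\varepsilon_1$ of $\Phi(u)$ for some $u\in B_\ell$. Patches are uniformly Lipschitz on $B_1$, so the cube containing $u$ is a subset of
$$E=\{u\in B_{2\ell}:\operatorname{dist}(\Phi(u),\mathcal M)\le C\varepsilon_1\}.$$
The latent points associated with one cube form a set of diameter $O(\varepsilon_1)<\delta$. This set lies in a single manifold, and by (1) it has probability $O(\varepsilon_1^d/K)$. The expected count is therefore $O(N\operatorname{vol}(E))$.

It remains to show that $\operatorname{vol}(E)=o(\ell^d)$. Fix a unit vector $e\in\mathbb R^d$, and put $y(t)=\Phi(te)$ for $0\le t\le2\ell$. Let $J$ be a connected component of
$$\{t:\operatorname{dist}(y(t),\mathcal M)<\varepsilon\}.$$
This set excludes $0$, so the distance equals $\varepsilon$ at the left endpoint $t_J$ of $J$. By connectedness, the nearest manifold is the same $\mathcal M_k$ throughout $\bar J$. Let $x\in\mathcal M_k$ be nearest to $y(t_J)$. Then $\|y(t)-x\|=O(\ell)$ on $\bar J$.

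Replacing $G_x$ by its Taylor polynomial gives
$$R_x(y(t))=P(t)+O(\ell^\beta),$$
where $P$ is a vector polynomial of degree at most $m=\lceil\beta\rceil^2$. By (3), $\|P(t_J)\|\ge\varepsilon/2$, while $\|P\|\le C'\varepsilon_1$ on $A=\{t\in J:te\in E\}$. Apply (4) to the component of $P$ in the direction of $P(t_J)$. This yields
$$|A|\le C\lambda^{-1/m}|J|.$$
Every $t$ with $te\in E$ lies in some such $J$. Summing over $J$ and integrating in polar coordinates gives $\operatorname{vol}(E)\le C\lambda^{-1/m}\ell^d$. ∎

### D.2 Proof of Theorem 2

When $V$ is faithful, $I$ consists exactly of the examples that share the query's cube and label. The complementary event contributes $o(1/n)$ to the risk, because the prediction is clipped. It suffices to analyze the unclipped fit on this ideal index set.

Include the unobserved query response. Let $\mathbf Y\in[-1,1]^{n+1}$ be the vector of rounded responses, and put $\mathbf F_i=f(X_i^\star)$. Partition $[n+1]$ by cube and label. Let $\mathbf P$ be the orthogonal projector onto the vectors that agree, on each part, with a polynomial of degree at most $p$ in $X_i$. Define
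$$\widetilde{\mathbf F}_i=(\mathbf P\mathbf Y)_i-\mathbf P_{ii}\mathbf Y_i.$$
The ideal fit is $\widetilde{\mathbf F}_{n+1}$. By exchangeability and $0\le\mathbf P_{ii}\le1$, its risk is
$$\frac{\mathbb E\|\widetilde{\mathbf F}-\mathbf F\|^2}{n+1}\le\frac{2\,\mathbb E\|\mathbf P\mathbf Y-\mathbf F\|^2+2\,\mathbb E\operatorname{tr}\mathbf P}{n+1}.$$

Condition on all $(X_i^\star,\xi_i,Z_i)$. Before rounding, the response errors are independent and centered, with variance at most $1$. Therefore
$$\mathbb E\|\mathbf P\mathbf Y-\mathbf F\|^2\le3\,\mathbb E\|\mathbf P\mathbf F-\mathbf F\|^2+3\,\mathbb E\operatorname{tr}\mathbf P+3(n+1)\zeta^2.$$

Each manifold has volume at most $1/c_\mu$. By (1) and $\sigma\le b$, its $2\sigma$-neighborhood meets $O(b^{-d})$ cubes. Hence $\operatorname{tr}\mathbf P=O(Kb^{-d})$.

For the bias, fix a part and one of its latent points $x_0$. Its other latent points are within $5b$ of $x_0$, so they lie in the chart at $x_0$. If $Q$ is the Taylor polynomial of $f\circ\Psi_{x_0}$ of degree $p$, then
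$$\mathbf F_i=Q(\Pi_{x_0}(X_i^\star-x_0))+O(b^\alpha).$$
Replacing $X_i^\star$ by $X_i$ changes nothing if $p=0$. If $p\ge1$, it changes the value by $O(\sigma)=O(h^\alpha)$. Thus $\|\mathbf P\mathbf F-\mathbf F\|^2\lesssim nh^{2\alpha}$. The total risk is $O(h^{2\alpha}+Kb^{-d}/n)$, as claimed. ∎

## E Transformer approximation

For fixed $x,y\in\mathbb G$, a linker is a Boolean function of the bits $\mathbb I\{v\in V\}$. Geometric relations among grid points and patches do not depend on the data, so they can be wired into its circuit. All circuits below have polynomial size.

### E.1 Linking through patches

**Lemma E.1.** *Let $\ell_0=c_0\delta^{1/\beta}$ for a small constant $c_0$. For $1\le t\le\lceil\log_2n\rceil$, there is a linker of range $h\wedge2^t\ell_0$ and depth $O(t)$. If $\mathsf L\subseteq\mathsf{TC}[\Lambda]$, there is one of range $h$ and depth $O(\Lambda(n))$.*

*Proof.* For $v,v'\in V\cup\{x,y\}$, write $v\sim v'$ if some patch $\Phi$ has both of the following properties.

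- The points $v$ and $v'$ are within $\delta/8$ of $\Phi(B_{\ell_0})$.
- For every $u\in B_{\ell_0}\cap\zeta\mathbb Z^d$, the point $\Phi(u)$ is within $\delta/8$ of $V$.

By (C1), this symmetric relation is computable in constant depth.

Suppose $v\sim v'$ and $V$ is faithful. The connected set $\Phi(B_{\ell_0})$ is within $\delta/4$ of $\mathcal M$, and hence within $\delta/4$ of a single $\mathcal M_k$. Both points are then within $3\delta/8$ of $\mathcal M_k$, so both are on sheet $k$.

Conversely, suppose $v,v'$ are on sheet $k$ and $\|v-v'\|\le\ell_0/2$. Let $v^\star\in\mathcal M_k$ be nearest to $v$. Choose $c_0$ so that the error in (2) is at most $\delta/16$ on $B_{\ell_0}$. By (1), the patch $\Phi_{v^\star}$ witnesses $v\sim v'$.

Now let $x,y$ be on sheet $k$, with $\|x-y\|\le h\wedge2^t\ell_0$. By (1), their nearest points on $\mathcal M_k$ are joined by a curve in $\mathcal M_k$ of length at most $2^{t+2}\ell_0$. Divide it into $2^{t+4}$ equal pieces. Replace the endpoints by $x,y$, and each interior division point by a point of $V$ within distance $\varepsilon$. Consecutive points are related by $\sim$.

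Therefore $t+4$ Boolean squarings of the relation give the first linker. The same argument shows that connectivity in the graph of $\sim$ is a linker of range $h$. The second assertion follows from (C2). ∎

### E.2 Linking through slices

In this subsection assume $\delta\le h$. Put $r=\sqrt h$, and fix $x,y$ with $\|x-y\|\le h$. Call two points *adjacent* if their distance is at most $\delta/4$. Adjacent points cannot be on different sheets.

Let $A$ be a $d\times D$ matrix with orthonormal rows, and let $T=\lceil1/\varepsilon\rceil$. For $0\le t\le T$, define
$$z_t=Ax+\tfrac tTA(y-x),\qquad V_t=\{v\in V:\|v-x\|\le r,\ \|Av-z_t\|\le\varepsilon\}.$$
A *node* of the slice $V_t$ is a point of $V_t$ that is adjacent to no lexicographically smaller point of $V_t$. A *track* is a sequence of nodes $v_t\in V_t$ such that consecutive terms of $x,v_0,\dots,v_T,y$ are adjacent.

Nodes can be computed, and a proposed track can be checked, in constant depth. For faithful $V$ and any $A$, a track proves that $x$ and $y$ are on the same sheet. Our linkers accept only when a track exists. We therefore only need to show that they accept when $x,y$ are on a common sheet $k_*$.

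Let $\mathcal K$ index the manifolds that meet $B(x,2r)$, and choose $x_k\in\mathcal M_k\cap B(x,2r)$ for $k\in\mathcal K$. Given a constant $c_1>0$, call $A$ *transversal* if $\|Av\|\ge c_1\|v\|$ on every $T_{x_k}\mathcal M_k$ with $k\in\mathcal K$.

**Lemma E.2.** *Let $V$ be faithful and $A$ transversal. For each $k\in\mathcal K$, there is an $O(1)$-Lipschitz map $S_k:B(Ax,2r)\to\mathcal M_k$ with $AS_k(z)=z$, such that the following hold.*

*(i) A point of $V_t$ on sheet $k$ is within $O(\varepsilon)$ of $S_k(z_t)$. Points of equal or consecutive slices are adjacent exactly when they are on the same sheet. In particular, each sheet has at most one node per slice.*

*(ii) If $\|S_k(z_t)-x\|\le r-\varepsilon$, then sheet $k$ has a node in $V_t$.*

*(iii) The nodes of sheet $k_*$ form a track and are within $O(h)$ of $x$.*

*Proof.* The map $A\Psi_{x_k}$ has a uniformly Lipschitz differential, whose value at zero has inverse of norm at most $1/c_1$. By the inverse function theorem, it is bi-Lipschitz on a ball of fixed radius, and its image contains a ball of fixed radius about $Ax_k$. Set $S_k=\Psi_{x_k}\circ(A\Psi_{x_k})^{-1}$. Since $r\to0$, (1) gives
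$$v=S_k(Av)\qquad\text{for all }v\in\mathcal M_k\cap B(x,2r).$$

Apply this identity to the point of $\mathcal M$ nearest to a given point of $V_t$. That proves the first claim of (i). The remaining claims follow from $\|z_t-z_{t-1}\|\le\varepsilon=o(\delta)$.

For (ii), faithfulness supplies a point of $V$ within $\varepsilon$ of $S_k(z_t)$, and this point belongs to $V_t$.

For (iii), the same identity shows that $x$ and $y$ are within $O(\varepsilon)$ of $S_{k_*}(z_0)$ and $S_{k_*}(z_T)$, respectively. Hence $\|S_{k_*}(z_t)-x\|=O(h)=o(r)$ for all $t$. Now apply (ii) and (i). ∎

For each fixed $m$, there are a finite set $\mathcal A_m$ of matrices and a constant $c_1>0$ with the following property. For any $m$ subspaces of dimension $d$, some $A\in\mathcal A_m$ satisfies $\|Av\|\ge2c_1\|v\|$ on all of them. Indeed, a generic $A$ is injective on each subspace of a given tuple. Injectivity is an open condition, and the space of tuples is compact.

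**Lemma E.3 (Boundedly many manifolds).** *If $K\le4$, there is a linker of range $h$ and constant depth. If $K$ is bounded and $\mathsf{NC}^1\subseteq\mathsf{TC}[\Lambda]$, there is one of range $h$ and depth $O(\Lambda(n))$.*

*Proof.* Let $K\le m$, and process all $A\in\mathcal A_m$ in parallel. Number the nodes of each slice lexicographically and retain the first $m$. Let $F_t$ send each retained node of $V_{t-1}$ to the first adjacent retained node of $V_t$, if there is one. These partial maps of $[m]$ are computable in constant depth.

Accept if, for some $A$, the composition $F_T\circ\dots\circ F_1$ sends a node adjacent to $x$ to a node adjacent to $y$. Acceptance implies that a track exists. Some $A$ is transversal, and for this $A$ Lemma E.2 shows that the composition follows the track of sheet $k_*$.

It remains to multiply in the monoid of partial maps of $[m]$, which is possible in $\mathsf{NC}^1$ by (C2). A subgroup of this monoid acts faithfully by permutations on the image of its identity element, so it embeds in $S_m$. For $m=4$ all subgroups are solvable, and (C2) gives constant depth. ∎

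**Lemma E.4 (Hypersurfaces).** *If $D=d+1$, there is a linker of range $h$ and constant depth, for every admissible $K$.*

*Proof.* We first show that some $A\in\mathcal A_1$ is transversal. Let $\mathbf n$ be a unit normal at $x_{k_*}$. Take $k\in\mathcal K\setminus\{k_*\}$ and a unit vector $v\in T_{x_k}\mathcal M_k$. For $|\vartheta|\le\sqrt r$,
$$\langle\mathbf n,R_{x_{k_*}}(\Psi_{x_k}(\vartheta v))\rangle=\vartheta\langle\mathbf n,v\rangle+O(r).$$
The residual is parallel to $\mathbf n$ and the manifolds are disjoint, so by (3) the left side never vanishes. It therefore has the same sign at $\vartheta=\pm\sqrt r$, which forces $|\langle\mathbf n,v\rangle|=O(\sqrt r)$. All the tangent spaces are thus within $o(1)$ of $T_{x_{k_*}}\mathcal M_{k_*}$. The matrix of $\mathcal A_1$ chosen for that one space is transversal.

Fix this $A$, and let $e$ be a unit vector spanning its kernel. Define the height $\operatorname{ht}(v)=\langle e,v-x\rangle$. For distinct $k,l\in\mathcal K$, the points $S_k(z)$ and $S_l(z)$ differ only in height, and by at least $\delta$. By continuity, their order does not depend on $z$. Relabel $\mathcal K$ as $1,2,\dots$ from bottom to top.

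Let $H_{k,t}$ be the height of the node of sheet $k$ in $V_t$, or $\operatorname{ht}(S_k(z_t))$ if there is no such node. Lemma E.2 gives three facts.

- $H_{k,t}$ is strictly increasing in $k$.
- $|H_{k,t}-H_{k,t-1}|=O(\varepsilon)$.
- If $|H_{k,t}|\le r/2$, then sheet $k$ has a node in $V_t$.

Put $m_t=\#\{k:H_{k,t}<0\}$. For a node $v$ of $V_t$, define the following index, where $v'$ ranges over the nodes of $V_t$:
$$\operatorname{ind}_t(v)=\#\{v':0\le\operatorname{ht}(v')\le\operatorname{ht}(v)\}-\#\{v':\operatorname{ht}(v)<\operatorname{ht}(v')<0\}.$$
The node $v_t$ of sheet $k_*$ has height $O(h)$. By the third fact, every sheet between it and height zero has a node. Hence
$$\operatorname{ind}_t(v_t)=k_*-m_t.$$

Next, consider pairs of adjacent nodes $v\in V_{t-1}$ and $v'\in V_t$. Let $\Delta_t$ be the number of pairs with $\operatorname{ht}(v)\ge0>\operatorname{ht}(v')$, minus the number with $\operatorname{ht}(v)<0\le\operatorname{ht}(v')$. A sheet whose height changes sign has height $O(\varepsilon)$ in both slices, so it has a node in both. Hence $\Delta_t=m_t-m_{t-1}$, and
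$$\operatorname{ind}_t(v_t)=\operatorname{ind}_0(v_0)-\sum_{j\le t}\Delta_j.\tag{7}$$
Distinct nodes of one slice have distinct indices, so (7) determines $v_t$.

The circuit treats every $A\in\mathcal A_1$ and every initial node $v_0$ in parallel. It computes all indices and all sums in (7). In each slice it selects the first node with the required index, and it accepts if these nodes form a track. Each operation takes constant depth by (C1). For the transversal $A$ and the correct $v_0$, it selects the track of sheet $k_*$. ∎

### E.3 Compilation into transformer blocks

**Lemma E.5.** *Suppose the linker has depth $L$. For $0\le j<n^2$, let $\widehat f_j$ be Algorithm 1 with shift $j/n^2$. There is a polynomial-size transformer $g$, with one head and depth $O(L+1)$, such that on every admissible prompt*
$$\Big|g-n^{-2}\sum_j\widehat f_j\Big|=O(1/n).$$

*Proof.* Represent a rounded prompt by its *histogram*. This consists of the number of examples at each covariate–response grid point, together with indicators for the position of the query.

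Given the histogram, each patch test is one threshold gate, and each bit of $V$ is a disjunction of such tests. Run the linker for all pairs of grid points, and select the relevant outputs with the query indicators. The least-squares value depends only on the query and on a fixed number of moments of $\{(X_i,Y_i)\}_{i\in I}$. These moments have $O(\log n)$ bits. By (C1), they can be summed, and the prediction looked up to within $\zeta$, in constant depth. So Steps 2–4 form a threshold circuit of depth $O(L+1)$ on the histogram.

To compute the histogram, let $\chi$ be the trapezoid that equals $1$ on $[0,1-n^{-2}]$ and vanishes outside $(-n^{-2},1)$. It is a linear combination of four ReLUs. For a prompt entry $t$, the identities
$$\chi(t/\zeta+j/n^2-m)=\mathbb I\{\lfloor t/\zeta+j/n^2\rfloor=m\},\qquad m\in\mathbb Z,$$
hold unless the fractional part of $t/\zeta+j/n^2$ lies in $(1-n^{-2},1)$. This happens for at most one $j$. Thus all but $(n+1)(D+1)$ shifts are exact for the entire prompt.

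The first block computes these values for every $j$ and every relevant $m$. The second combines them with the row markers to form grid-point indicators, since a conjunction of bits is a single ReLU. The third uses uniform attention, with zero query and key matrices and with values multiplied by $n+1$. It sums the indicators over rows and produces the histogram for every exact shift. All other blocks have zero attention values.

For an integer $z$, we have $\mathbb I\{z\ge1\}=\operatorname{ReLU}(z)-\operatorname{ReLU}(z-1)$. Hence one block evaluates one circuit layer for all shifts, writing each gate into a fresh zero coordinate. Finally, decode the $n^2$ outputs, clip each to $[-1,1]$, and average them. Exact shifts contribute an error of at most $\zeta$, and the others contribute $O(1/n)$ in total. ∎

### E.4 Proofs of Theorems 3 and 4

Lemma E.5, Jensen's inequality and Theorem 2 turn a linker of range $b\in[\sigma,h]$ and depth $L$ into a transformer of depth $O(L+1)$ with
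$$\mathcal E_n\lesssim h^{2\alpha}+\frac1{Nb^d}.$$
For Theorem 3(a), take $b=h\wedge2^t\ell_0$ in Lemma E.1. If $\gamma\le\beta/(2\alpha+d)$, then $\mathfrak D_n\le\mathfrak R_n$, and (a) with $t=1$ implies (b) and (c). Otherwise $\delta\le h$, and we take $b=h$. Part (b) then follows from Lemmas E.3 and E.4, and part (c) from Lemmas E.1 and E.3.

The first assertion of Theorem 4 and statement (i) follow from Theorem 3 and Proposition 1.

For (ii), the condition $\gamma>\beta/(2\alpha+d)$ is equivalent to $1-\gamma d/\beta<2\alpha/(2\alpha+d)$. Theorem 3(a) with $t=1$ therefore gives $\mathsf e(\Lambda)\ge1-\gamma d/\beta$. If this inequality were strict, some transformers of depth $O(\Lambda(n))$ would have $\mathcal E_n\le N^{-\kappa}\mathfrak D_n$ for some $\kappa>0$ and all large $n$. Since $\mathcal E_{\varrho_n}\le\mathcal E_n$, Theorem 1 would give $\mathsf C\subseteq\mathsf{TC}[\Lambda]$, a contradiction. ∎

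## F In-context generalization

*Proof of Corollary 1.* Let $R$ and $\widehat R$ be the population and empirical squared losses against the query response. Put $g_0=\mathbb E[Y_{n+1}\mid\mathfrak s]$. We use two results of Seo and Kim, neither of which depends on how the geometry is drawn.

By [27, Lemma I.1], the sup-norm covering numbers of $\mathcal G_n$ satisfy $\log\mathcal N(u)\le n^{O(1)}\log(e/u)$ for $0<u\le1$. By [27, Lemma I.2], which holds for any bounded i.i.d. regression sample,
$$\mathbb P\Big\{\sup_{g\in\mathcal G_n}\big[R(g)-R(g_0)-2\widehat R(g)+2\widehat R(g_0)\big]\ge t\Big\}\le C\,\mathcal N(t/C)\,e^{-\Gamma t/C}.$$
Integrate this tail and use the near-ERM property. For every $g\in\mathcal G_n$, we obtain
$$\mathbb E\,R(\widehat g)-R(g_0)\le2\{R(g)-R(g_0)\}+\frac{n^{O(1)}\log(e\Gamma)}\Gamma+2\varepsilon_{\rm opt}.$$
The query noise is conditionally centered, so $R(g)-\mathcal E_\varrho(g)$ does not depend on $g$. Together with $\mathcal E_\varrho(g_0)\ge0$ and $\mathcal E_\varrho\le\mathcal E_n$, this proves the upper bound.

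If the converse failed, then for every large $n$ we could choose $g_n\in\mathcal G_n$ with $\mathcal E_{\varrho_n}(g_n)\le N^{-\kappa}\mathfrak D_n$. Theorem 1 would give $\mathsf{NC}^1\subseteq\mathsf{TC}[\Lambda]$, contrary to the hypothesis. ∎
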